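# A Uniform Bound on the Number of Switchings in Steepest Descent for Minimax Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the continuous method of steepest descent for the function
$$\varphi(y)=\max_{i\in\overline{1,N}}f_i(y)$$
on $E_n$, or on a set given by $N_1$ inequalities. If the data are polynomials of degree at most $D$, the set of active functions changes at most $K(n,N,N_1,D)$ times along an entire trajectory. The bound does not depend on the coefficients, the initial point, or the duration of the motion. No convexity, constraint qualification, or nondegeneracy is assumed. For real analytic data, one bound serves all trajectories lying in a given compact set. The total curvature of the trajectories is bounded in the same way.

These statements follow from a uniform version of the finiteness conjecture for gradient trajectories, which we prove for families of functions definable in a polynomially bounded o-minimal structure. The proof does not give a numerical value of $K$.

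---

Let $\Omega=\{y\in E_n\mid g_j(y)\le0,\ j\in\overline{1,N_1}\}$, and put
$$R_1(y)=\{i\mid f_i(y)=\varphi(y)\},\qquad Q(y)=\{j\mid g_j(y)=0\}.$$
A *trajectory of steepest descent* is a locally absolutely continuous curve in $\Omega$ such that, almost everywhere,
$$-y'\in\operatorname{conv}\{\nabla f_i(y)\mid i\in R_1(y)\}+\operatorname{cone}\{\nabla g_j(y)\mid j\in Q(y)\}.\tag{0.1}$$

Demjanov [1] identified the discontinuity of $R_1$ as the chief obstacle to descent methods. He studied the continuous method for $\Omega=E_n$ under the hypothesis that the discontinuities of $R_1(y(t))$ form a null set [1, Remark 9]. We shall show that for polynomial data they are finite in number, and that their number is limited by $n$, $N$, $N_1$ and $D$ alone.

The general theorem is stated in Section 1 and proved in Sections 2–5. It is applied to (0.1) in Section 6.

## 1. Notation and Statement of the Main Theorem

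The scalar product is written $(A,B)$, and a prime denotes the derivative in time.

Fix a polynomially bounded o-minimal structure on the real field [2, 3], and call its sets and functions *definable*. Section 6 uses only the semialgebraic and the globally subanalytic structures. We use the following standard facts, all of which hold uniformly in parameters:

- smooth cell decomposition and definable choice;
- the inequality $\dim(\bar A\setminus A)<\dim A$;
- a bounded definable function of $(q,\lambda)$ which is continuous in $\lambda$ is jointly continuous when $q$ avoids a nowhere dense set.

A closed, nowhere dense, definable set is called *thin*.

Let a function $\varphi$ be given on a set which is partitioned into finitely many $C^1$ submanifolds of $E_n$, the *strata*. Let $\varphi$ be of class $C^1$ on each stratum. A curve $y(t)$ in this set is a *descent curve* if $y$ and $\varphi(y)$ are locally absolutely continuous and, for almost all $t$,
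$$(y'(t),b)=-d\varphi(b)\quad\text{for every $b$ tangent at $y(t)$ to its stratum.}\tag{1.1}$$

**THEOREM 1.** *Let the function $\varphi_\alpha$, its strata, and a set $X_\alpha\subset E_n$ depend definably on a parameter $\alpha$. There is a number $K$ such that, for every $\alpha$ and every descent curve $y$ of $\varphi_\alpha$, the set $\{t\mid y(t)\in X_\alpha\}$ is a union of at most $K$ intervals.*

Points count as intervals. Neither the curve nor its interval of definition need be bounded.

*Remark 1.* Switching bounds on bounded time intervals were obtained by Sussmann [4] for a class of piecewise analytic vector fields, and by Shen [6] for Lipschitz piecewise analytic systems. Pang and Shen [5] excluded the accumulation of switchings in strongly regular variational systems. For polynomial vector fields, Novikov and Yakovenko [7] bounded the number of intersections with a hypersurface in terms which involve the size of the coefficients and of the trajectory. A rotation of the plane shows that the time cannot be eliminated for general fields.

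*Remark 2.* For a single analytic function and a single convergent trajectory, the finiteness in Theorem 1 is the finiteness (non-oscillation) conjecture. It is stated in [8], where the weaker gradient conjecture of Thom is proved; see also [12]. Non-oscillation has recently been established for analytic and definable potentials [9, 10] and announced for subgradient trajectories [11]. We claim no priority for such statements, and we have not compared the methods of proof in detail. As far as we know, these works treat one trajectory at a time. The new assertion here is the bound common to all trajectories and all parameters. We do not use [8–12] in the proof.

We shall often use the following fact without mention. If an absolutely continuous curve runs in a finite union of manifolds, then at almost every instant its velocity is tangent to the manifold containing it, and the chain rule holds for $C^1$ functions on that manifold. Indeed, all but countably many of the instants spent in a manifold are limits of other such instants.

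## 2. Some Properties of Definable Functions

In this section the constants are uniform, and the sets and maps vary definably, when the data range over a definable family. Functions are extended by zero where necessary. Lemma 1 is of a known type (cf. [15]), and Lemma 2 is related to Verdier's regularity condition (cf. [17]).

**LEMMA 1.** *For a definable function $a$ on $E_l$ there are a thin set $B$ and a constant $C$ such that $a$ is $C^1$ off $B$ and, for $0<R\le\operatorname{dist}(q,B)$,*
$$\|da(q)\|\le\frac CR\operatorname*{osc}_{\|\tilde q-q\|<R}a(\tilde q),\qquad\|da(q)\|\le\frac CR|a(q)|.\tag{2.1}$$

*Proof.* Choose $B$ so that off $B$ the function is $C^2$ and the signs of $a$, $\partial_ia$, $\partial_i^2a$ are locally constant. Along one of the two segments of length $R$ issuing from $q$ parallel to the $i$-th axis, $|\partial_ia|$ does not decrease. This gives the first inequality.

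The preparation theorem [16] states that, on each of finitely many definable sets covering $E_l$,
$$a=|q_i-\theta|^\beta\,b\,U,\qquad\tfrac12\le U\le2,\qquad q_i\ne\theta,$$
where $\beta$ is a constant and $\theta,b$ are definable functions independent of $q_i$. Add the boundaries of these sets to $B$. On the coordinate segments of length $R/2$ we then have $|a|\le C|a(q)|$, and the same argument gives the second inequality. ∎

**LEMMA 2.** *Let $Y$ be a definable set of pairs $(q,w)$, with $q\in E_l$ and $w$ bounded. Over the complement of a thin set $B\subset E_l$, any finite definable partition of $Y$ can be refined into $C^1$ manifolds with the following properties.*

(i) *There is a bounded definable map $h(q)$, of class $C^1$ off $B$, such that at every point each $\dot q\in E_l$ has a tangent lift $(\dot q,\dot w)$ with $\|\dot w\|\le\|dh(\dot q)\|$.*

(ii) *If a definable function $a$ on $Y$ is given, then $a$ is $C^1$ on the manifolds, and each $\dot q$ has a tangent lift with*
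$$\|\dot w\|\le\frac{C\|\dot q\|}{\operatorname{dist}(q,B)},\qquad|da(\dot q,\dot w)|\le\frac{C|a|\,\|\dot q\|}{\operatorname{dist}(q,B)}.$$

*Proof.* It is enough to treat one $C^1$ cell lying over an open cell, on which $a$ is $C^1$ and does not vanish. In case (i), or if $a\equiv0$, we take $a=1$. Choose the lift which minimizes $\|\dot w\|^2+(da/a)^2$. This defines a linear map $L_{q,w}\dot q=(\dot w,da/a)$. Every definable section $w(q)$ also provides a lift. Hence, off a thin set,
$$\|L_{q,w(q)}\dot q\|\le\big\|d\big(w(q),\log|a(q,w(q))|\big)(\dot q)\big\|.\tag{2.2}$$

We claim that $\sup_w\|L_{q,w}\|<\infty$ off a thin set. Otherwise, over some ball, there are sections with $\|L\|\ge M$ which depend definably on $M>0$. By (2.1) and (2.2), every point of the ball is within $C/M$ of a thin set $B_M$, also definable in $M$. The set $\{(q,1/M)\mid q\in B_M\}$ then has dimension at most $l$ and a frontier of dimension $l$. This is impossible.

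For (ii), apply (2.1) and (2.2) to a section on which $\|L\|$ is at least half of its supremum.

For (i), fix $q$. The rows of all the matrices $L_{q,w}$ form a bounded set. Among them choose a basis of their span whose volume is at least half of the supremum. By Cramer's rule, every row is a combination of the chosen ones with coefficients of modulus at most 2. The chosen rows belong to at most $l$ points $w_1(q),w_2(q),\dots$, which may be taken definable. By (2.2), a constant multiple of $(w_1,w_2,\dots)$ serves as $h$. ∎

## 3. Reduction to Motion Near a Manifold

We prove Theorem 1 by contradiction. If it fails, then for each $\nu=1,2,\dots$ there are a parameter $\alpha_\nu$, a descent curve $y_\nu$ on a compact interval, and $\nu$ *marked instants* at which the curve is alternately inside and outside $X_{\alpha_\nu}$.

Until the end of Section 5 all sets, functions and curves are sequences in $\nu$, and the index is omitted. *Definable* now means that the terms belong to one definable family, with arbitrary parameters. Constants and bounds never depend on $\nu$.

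**Windows.** Consider sequences of time intervals $(I_\nu)$, possibly empty, for which the number of marked instants in $I_\nu$ is unbounded. By Zorn's lemma there is a maximal collection of such sequences closed under intersection. Call its members *windows*.

If a window is covered by finitely many sequences of intervals, then one of them is a window. Otherwise, by maximality, each of them would meet some window in a bounded number of marked instants. The intersection of all these windows with the given one would then contain boundedly many marked instants. In particular, we may sort the indices $\nu$ into finitely many classes and retain one class.

A statement holds *eventually* if it holds throughout some window. Limits and the symbols $O$, $o$ are understood in this sense. The covering property has two consequences.

**(W1)** A bounded continuous curve whose length on some window is bounded has a limit. To see this, cut the window into a bounded number of parts with small oscillation, and sort the indices according to the values.

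**(W2)** If two disjoint sets of instants meet every window, they alternate arbitrarily often in every window. Otherwise the window could be cut into a bounded number of parts, each missing one of the sets.

Call a curve *settled* if every definable set eventually contains it or eventually misses it. A definable function of a settled curve has a limit in $[-\infty,\infty]$.

A *model* is a settled curve $(\xi,\sigma)$ in $E_n\times(0,\infty)$ such that $\|y-\xi\|=o(\sigma)$. It *resolves* a set $A$ if $\sigma=O(\operatorname{dist}(y,A))$.

**PROPOSITION.** *Every nonempty definable set $A$ of dimension $d<n$ is resolved by some model.*

This gives the desired contradiction. The boundary of $X$ has dimension less than $n$, and $y$ meets it in every window, so no model can resolve it.

We use induction on $d$. For any model, $\operatorname{dist}(y,A)/\sigma$ has a limit. Hence a model which does not resolve $A$ satisfies $\operatorname{dist}(y,A)=o(\sigma)$. Consequently, if two sets are resolved, one of the two models resolves their union.

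A definable set of dimension $d$ is a finite union of sets of lower dimension and of graphs with bounded derivative over coordinate $d$-planes. We may therefore suppose that
$$A=\{z(p)=(p,\theta(p))\mid p\in U\},$$
where $U\subset E_d$ is open, $\theta$ is $C^2$, and $d\theta$ is bounded. Put $\delta=\operatorname{dist}(y,A)$. We assume, contrary to the Proposition, that
$$\delta=o(\sigma)\quad\text{for every model.}\tag{3.1}$$

Let $\bar y$ consist of the first $d$ coordinates of $y$. For a thin set $B\subset E_d$ put $R_B=\operatorname{dist}(\bar y,B)$. If $d=0$, then $R_B=\infty$ and the variable $p$ is absent. We claim that eventually
$$R_B>0,\qquad\delta=o(R_B),\qquad\bar y\in U,\qquad\|y-z(\bar y)\|=O(\delta).\tag{3.2}$$

For $d>0$ we may suppose that $B$ is nonempty and contains $\partial U$. The set $A_B=\bar A\cap(B\times E_{n-d})$ has dimension less than $d$. By the induction hypothesis and (3.1), $\operatorname{dist}(y,A_B)$ is positive and $\delta=o(\operatorname{dist}(y,A_B))$. Since $\theta$ is Lipschitz on balls in $U$, we also have $\operatorname{dist}(y,A_B)\le C(\delta+R_B)$. This gives the first two assertions. The ball of radius $R_B$ about $\bar y$ now contains the projection of a point of $\bar A$ nearest to $y$, and it misses $\partial U$. This gives the other two.

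Let $p(t)$ be any continuous curve with $\|p-\bar y\|=o(R_B)$ for all $B$. It eventually avoids the boundary of any given definable set, and lies on the same side as $\bar y$. Thus it is settled. By (2.1), $r(p)/r(\bar y)\to1$ for each positive definable $r$.

**Coordinates.** Let $P(p)$ be a definable orthonormal frame normal to $A$. For a positive definable function $r(p)$, let $e(p)$ be the tangent vector determined by $(e,dz(\dot p))=dr(\dot p)$.

**LEMMA 3.** *Eventually there are locally absolutely continuous coordinates $(p,u)$ such that*
$$y=z(p)+P(p)u,\qquad\|p-\bar y\|+\|u\|=O(\delta).\tag{3.3}$$
*If $r(\bar y)=o(R_B)$ for all thin $B$, there are also such coordinates with*
$$y=z(p)+P(p)u+r(p)\,\tau\,e(p),\qquad\|p-\bar y\|+\|u\|=O(\delta+r).\tag{3.4}$$
*Here $\tau\ge0$ is determined by $2\tau+\tau^2\|e\|^2=\max\{0,1-\|u\|^2/r^2\}$. The two systems coincide whenever $\|u\|\ge r(p)$ in either of them.*

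*Proof.* Choose $B\supset\partial U$ so that (2.1) applies to $dz,P,r,e$. Consider the ball of radius $cR_B$ about $(\bar y,0)$, with $c$ small. On this ball $d^2z$, $dP$, $de$ are $O(1/R_B)$, while $r/R_B$, $dr$, $e$ tend to zero.

Each right-hand side therefore differs from the linear map $[dz(\bar y),P(\bar y)]$ by a map with small Lipschitz constant. The inverse of this linear map has norm at most 1. By the contraction principle and (3.2), each equation has exactly one solution in the ball. This solution obeys the stated bound and is locally Lipschitz in $y$. The last assertion follows from uniqueness. ∎

Put $\rho=\|u\|$ in (3.3), so that $\rho=O(\delta)$. Call a positive definable function $r(p)$ *large* if $\rho=O(r)$, and *small* otherwise. Every small function is eventually less than every large one. Large functions exist, since sequences of constants are definable.

Small functions also exist. The curve $z(p)$ is settled, so $\rho$ cannot vanish at all the marked instants of a window. If $\mu_\nu$ is the least positive value of $\rho$ at the marked instants, then $\mu_\nu/\nu$ is small.

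Finally, $r/R_B$ has a limit, and if this limit is positive then $\rho=o(r)$. Hence (3.4) is available whenever $\rho\ne o(r)$.

## 4. Estimates in a Tube

We write $y=z(p)+sw$ in two ways. In each there is a base point $q$, a fibre $F_q$ containing $w$, and a collection of open sets of base points, called *regions*.

*The inner tube of radius $r$*, where $r$ is as in (3.4). Here $q=p$, $s=r(p)$, and
$$F_q=\{w\mid\|w\|\le1,\ (w,dz(\dot p))=\tau\,dr(\dot p)\text{ for all }\dot p\},\qquad\tau=\tfrac12(1-\|w\|^2).$$
This is (3.4) for $\|u\|\le r$. The fibre is a spherical cap, or a disc if $dr=0$. The regions are the open definable sets which eventually contain $\bar y$.

*The outer tube.* Here $q=(p,s)$, $\tau=0$, and $F_q$ is the unit normal sphere. This is (3.3) with $s=\rho>0$. The regions are the sets
$$\{p\in U',\ r_-(p)<s<r_+(p)\},$$
where $U'$ is an inner region, $r_-$ is small and $r_+$ is large. We do not yet know that the curve stays in such a region.

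In both tubes the regions have the following properties.

**(R1)** Any two regions contain a third. Every definable set, or its complement, contains a region.

**(R2)** For every thin $B$ we have $\operatorname{dist}(q,B)\ge s/2$ on some region.

**(R3)** If $h$ is bounded and definable and $\eta>0$, then on some region $\operatorname{osc}h\le\eta$ and $s\|dh\|\le\eta$. If $a$ is definable, then $s\|da\|\le C|a|$ on some region.

For the inner tube, (R1) and (R2) follow from Section 3. For the outer tube, (R1) follows from cell decomposition, since each positive function bounding a cell is small or large. For (R2), take a region which misses $B$. By (2.1), there are a thin $B_0\supset\partial U'$ and $c<1$ such that $r_\pm$ vary by at most a factor 2 within the distance $c\operatorname{dist}(p,B_0)$ of $p$. It suffices to require
$$4r_-<s<\min\{r_+/4,\ c\operatorname{dist}(p,B_0)\}.$$
By (R1), every definable function has a limit along the regions. Now (R3) follows from (R2) and Lemma 1.

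**The metric.** The fibres were chosen for the sake of the following identity. Let $G$ be the metric $\|dz\|^2+ds^2$ on the base. On a region it is equivalent to the Euclidean metric. For two tangent vectors $(\dot q_i,\dot w_i)$ to the set $\{w\in F_q\}$, the corresponding variations of $y$ satisfy
$$(\dot y_1,\dot y_2)=G(\dot q_1,\dot q_2)+2sS(\dot p_1,\dot p_2)+s^2(\dot w_1,\dot w_2),\qquad S=\tau\,d^2r-(w,d^2z).\tag{4.1}$$

To check this, write $\dot y_i=J_i+s\dot w_i$ with $J_i=dz(\dot p_i)+\dot s_iw$. The relations $(w,dz(\dot p_i))=\tau\dot s_i$ and $2\tau+\|w\|^2=1$ give $(J_1,J_2)=G(\dot q_1,\dot q_2)$. Now differentiate the equation of the fibre along the second vector, using $\dot\tau_2=-(w,\dot w_2)$. This gives $(J_1,\dot w_2)=S(\dot p_1,\dot p_2)$, and (4.1) follows.

Put $h_0=(dz,dr)$, omitting $dr$ in the outer tube. This map is bounded on a region, and
$$|S(\dot p_1,\dot p_2)|\le C\|dh_0(\dot p_1)\|\,\|\dot p_2\|.$$

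**Conventions.** The letter $h$ denotes a bounded definable map of $q$ whose components include those of $h_0$. To *enlarge* $h$ is to add components. The sign $\nabla$ denotes the gradient for $G$.

An *arc* is a compact interval on which $y=z+sw$ with $(q,w)$ absolutely continuous and $w\in F_q$. On an arc we put
$$m=\|w'\|,\qquad v_h=\|dh(q')\|.$$
The assertions of this section hold, in either tube, for all arcs on which $q$ stays in a suitable region. Pointwise estimates are meant almost everywhere. The constants may depend on the definable objects already chosen, but they do not increase when the region is reduced.

**LEMMA 4.** (i) *For every definable $c(q)$,*
$$\|q'+\nabla c\|\le Cs(m+v_{h_0})+C|\varphi-c|/s.\tag{4.2}$$

(ii) *Let $\Psi(q,\lambda)$ be bounded, definable and nondecreasing in $\lambda$. There is $h$ such that, whenever $\Psi$ is $C^1$ near $(q,\varphi)$,*
$$\Psi(q,\varphi)'\le v_h-\Psi_\lambda s^2m(m-v_h).\tag{4.3}$$

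(iii) *There are definable "levels" $c_1(q)<\dots<c_k(q)$ and a bounded continuous definable $\Phi(q,\lambda)$, nondecreasing in $\lambda$ and $C^1$ off the levels, such that*
$$\Phi_\lambda(q,\varphi)\,s^2m\ge1\quad\text{if }\varphi\ne c_1,\dots,c_k.\tag{4.4}$$
*If $c_i$ is a level nearest to $\varphi$, then*
$$|\varphi-c_i|\le Cs^2m,\qquad\|q'+\nabla c_i\|\le Cs(m+v_{h_0}).\tag{4.5}$$
*Any given definable function may be included among the levels.*

*Proof.* Consider the pairs $(q,w)$ for which $w\in F_q$ and $\varphi(z+sw)$ is defined. We use only partitions of this set whose pieces map into single strata. Then (1.1) applies to all their tangent vectors. In particular, by (4.1),
$$d\varphi(0,\dot w)=-s^2(w',\dot w).\tag{4.6}$$

(i) Lift an arbitrary $\dot q$ by Lemma 2(ii), with $a=\varphi-c$. By (R2),
$$\|\dot w\|\le C\|\dot q\|/s,\qquad|d\varphi(\dot q,\dot w)-dc(\dot q)|\le C|\varphi-c|\,\|\dot q\|/s.$$
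By (1.1) and (4.1),
$$-d\varphi(\dot q,\dot w)=G(q',\dot q)+2sS(p',\dot p)+s^2(w',\dot w).$$
These relations give (4.2).

(ii) Apply Lemma 2(i) to the set of triples $(q,w,\psi)$ with $\psi=\Psi(q,\varphi)$. The vector $q'$ has a lift with $\|\dot w\|,|\dot\psi|\le v_h$. Subtract it from the velocity and use (4.6). We obtain
$$\psi'-\dot\psi=-\Psi_\lambda s^2(w',w'-\dot w),$$
which implies (4.3).

(iii) We use the talweg construction of Kurdyka and D'Acunto [13, 14]. Fix a $C^1$ partition. Let $\omega(q,w)$ be the norm of $d\varphi$ on the fibre of the piece through $(q,w)$. By (4.6), $\omega\le s^2m$ along an arc.

For fixed $q$, the infimum of $\omega$ on $\{\varphi=\lambda\}$ vanishes for only finitely many $\lambda$. Otherwise, for $\lambda$ in an interval and for every $M$, we could definably choose points with $\varphi=\lambda$ and $\omega\le1/M$. They would form a definable family of curves in the unit ball with unbounded lengths. This is impossible, since the coordinates of these curves have a bounded number of intervals of monotonicity.

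For the remaining $\lambda$, choose definably a point $w_*(q,\lambda)$ of the set $\{\varphi=\lambda\}$ at which $\omega$ is at most twice its infimum. If this set is empty, put $w_*=0$. Define
$$\Phi(q,\lambda)=2\int_{-\infty}^\lambda\sum_j|\partial_\lambda w_{*j}|.$$
By piecewise monotonicity, $\Phi$ is definable and bounded. Differentiation of $\varphi(w_*)=\lambda$ gives $\omega(w_*)\|\partial_\lambda w_*\|\ge1$, except at finitely many $\lambda$. This proves (4.4).

Add levels so that the list is nonempty and $\Phi_\lambda$ is monotone between consecutive levels and beyond the extreme ones. Then $\Phi_\lambda\le C/\min_i|\lambda-c_i|$. Together with (4.4) and (4.2), this gives (4.5). ∎

**LEMMA 5.** *There is $h$ such that $\int m\le C+C\int v_h$ on every arc.*

*Proof.* Take $h_1$ from Lemma 4(ii) for $\Phi$, and put $v=v_{h_1}$, $V_i=\|dh_1(\nabla c_i)\|$. By (4.5) and (R3), we may assume for the nearest level that
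$$|v-V_i|\le(m+v)/10.\tag{4.7}$$
Let $i(\lambda)$ be the index of the level nearest to $\lambda$. With the convention $1/0=\infty$, put
$$W(q,\lambda)=\int_{-\infty}^\lambda\min\Big\{\Phi_\lambda,\ \frac1{s^2V_{i(\lambda)}}\Big\}.$$
On each of finitely many intervals the integrand is $\Phi_\lambda$ or a constant. Hence $W$ is definable and bounded. Over a region it is continuous, and it is $C^1$ off finitely many disjoint $C^1$ graphs $\lambda=b_j(q)$, among which we include the levels.

Apply Lemma 2(i) to the set of quadruples $(q,w,\Phi(q,\varphi),W(q,\varphi))$, with a partition which separates the sets $\{\varphi=b_j\}$. Let $h$ contain the resulting map, the map $h_1$, and the functions $W_j=W(q,b_j(q))$.

Suppose first that $\varphi\ne b_j$ for all $j$. Subtracting the lift of $q'$ from the velocity, we find
$$W'-\dot W=(W_\lambda/\Phi_\lambda)(\Phi'-\dot\Phi),\qquad|\dot W|,|\dot\Phi|\le v_h.$$
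Since $0\le W_\lambda\le\Phi_\lambda$, inequality (4.3) yields
$$W'\le v+2v_h-\kappa(m-v),\qquad\kappa=\min\{\Phi_\lambda s^2m,\ m/V_i\}.$$
If $m\ge2v$, then $V_i\le m$ by (4.7), and so $\kappa\ge1$. If $m<2v$, then $V_i\ge7v/10$, and so $\kappa\le3$. In both cases
$$W'\le8v_h-m.\tag{4.8}$$

At almost all instants with $\varphi=b_j$, the same subtraction and (4.6) give $(w',w'-\dot w)=0$. Therefore $m\le v_h$ at these instants.

Cut the arc into finitely many parts, each meeting at most one graph $b_j$. On such a part $W-W_j$ is continuous, and it vanishes when $\varphi=b_j$. Its increment is the sum of its increments over the complementary intervals, where it is locally absolutely continuous and (4.8) holds. Thus the increment of $W$ is at most $\int(10v_h-m)$. Add the parts and use the boundedness of $W$. ∎

The next lemma provides barriers which can be crossed only downwards.

**LEMMA 6.** *Let $c$ and $a>0$ be definable functions of $q$, let $\chi=(\varphi-c)/a$, and let $\Gamma$ be a bounded open interval. There are $h$, $\epsilon>0$ and an open subinterval $\Gamma'\subset\Gamma$ such that*
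$$\chi'\le0\quad\text{whenever}\quad\chi\in\Gamma'\ \text{ and }\ \|dh(\nabla c)\|\le\epsilon a/s^2.$$

*Proof.* The functions $(c_i-c)/a$ have limits along the regions. Choose $\Gamma'$ at a positive distance from these limits. If $\chi\in\Gamma'$, then (4.5) gives $m\ge\kappa a/s^2$ with a constant $\kappa>0$.

Apply Lemma 4(ii) to $(\lambda-c)/a$, truncated outside $\Gamma$. We get
$$\chi'\le v_h-(s^2m/a)(m-v_h).$$
By (4.2),
$$v_h\le\|dh(\nabla c)\|+Cs\|dh\|\,(m+v_h+a/s^2).$$
For small $\epsilon$ and a suitable region, (R3) therefore gives $v_h\le\kappa m/(1+\kappa)$. Hence $\chi'\le v_h-\kappa(m-v_h)\le0$. ∎

Observe that if $\chi$ is absolutely continuous and $\chi'\le0$ almost everywhere on $\{\chi\in\Gamma'\}$, then for $\gamma\in\Gamma'$ the inequality $\chi\le\gamma$ persists once it holds.

**LEMMA 7.** *Any $h$ can be enlarged so that every arc splits into at most $k$ intervals, on each of which*
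$$\|q'+\nabla c_j\|\le Cs(m+v_h)\tag{4.9}$$
*for one fixed $j$. If $|\varphi-c_j|\le s^2\|dh(\nabla c_j)\|$ at both ends of an arc, then (4.9) holds with this $j$ on the whole arc.*

*Proof.* Put $a_i=c_{i+1}-c_i$. Apply Lemma 6 to each pair $c_i,a_i$ with $\Gamma=(1/3,2/3)$, and choose a point $\gamma_i$ of the resulting subinterval. Include the resulting maps in $h$. Take a common $\epsilon<2^{-k-3}$, and put $V_i=\|dh(\nabla c_i)\|$. By (R3) we may assume that
$$\|\nabla c_{i+1}-\nabla c_i\|\le Ca_i/s,\qquad|V_{i+1}-V_i|\le\epsilon a_i/(2s^2).\tag{4.10}$$

By (R1), we may assume that the inequality $V_i\le\epsilon a_i/s^2$ holds everywhere or nowhere in the region. Call the $i$-th gap *closed* in the first case and *open* in the second. A *cluster* is a maximal sequence of levels joined by open gaps. By (4.10), any two levels of a cluster satisfy
$$V_j\le2^kV_i,\qquad\|\nabla c_j-\nabla c_i\|\le CsV_i.\tag{4.11}$$

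In a closed gap, $\varphi$ cannot cross the barrier $c_i+\gamma_ia_i$ upwards. So the arc splits into at most $k$ intervals, on each of which $\varphi$ lies between the barriers enclosing one cluster. There the nearest level $c_i$ of the cluster is at most twice as far from $\varphi$ as the nearest of all levels. Consequently (4.5) holds for this $c_i$, and $V_i\le C(m+v_h)$. Now (4.11) gives (4.9) for every $j$ in the cluster.

Finally, let the $i$-th gap be closed and adjacent to the cluster of $c_j$. By (4.10) and (4.11), $s^2V_j\le2^{k+1}\epsilon a_i<a_i/3$. Under the last hypothesis of the lemma, both ends of the arc therefore belong to the cluster of $c_j$. Since barriers are crossed only downwards, so does the whole arc. ∎

**LEMMA 8.** *There is $C_*$ such that $\int m\le C_*$ on all arcs over some region. Given $h$ and $\eta>0$, we have $\int v_h\le\eta$ on all arcs over some smaller region.*

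*Proof.* Enlarge $h$ so that Lemmas 5 and 7 apply. Reduce the region so that $\operatorname{osc}h\le\eta$ and $s\|dh\|\le\eta$. Reduce it further so that $dH(\nabla c_j)$ has constant sign for every component $H$ of $h$ and every $j$.

On an interval where (4.9) holds, $H'$ differs from a function of constant sign by at most $C\eta(m+v_h)$. Hence $\int|H'|\le\eta+2C\eta\int(m+v_h)$ on that interval. Summing, and using Lemma 5, we find
$$\int v_h\le C\eta\Big(1+\int v_h\Big).$$
The integral is finite, and $C$ does not depend on $\eta$. Taking $\eta$ small gives the second assertion. Lemma 5 then gives the first. ∎

*Remark 3.* The separation of the radial from the spherical motion, and the comparison of $\varphi$ with its almost critical values on spheres, go back to [8], where the centre is a point.

## 5. Completion of the Proof of Theorem 1

**LEMMA 9.** *If $r$ is large, then $\rho=o(r)$.*

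*Proof.* Suppose the contrary, and multiply $r$ by a constant so that $\rho<r$ eventually. The curve then runs in the inner tube of radius $r$. By Lemma 8 and (W1), $w$ has a limit $w_\infty$. Thus $(z+rw_\infty,r)$ is a model. Now (3.1) gives $\rho=O(\delta)=o(r)$, a contradiction. ∎

It remains to exclude repeated passages between an inner tube and the outer one.

**LEMMA 10.** *If $r$ is small, then $\rho/r\to\infty$.*

*Proof by contradiction.* Let $c_1<\dots<c_k$ be the levels of the outer tube. For each pair $i<j$ apply Lemma 6 to $c=c_i$, $a=c_j-c_i$ and to each of the intervals
$$(-2,-1),\qquad(1/3,2/3),\qquad(2,3).$$
Let $h$ contain all the resulting maps, and let $\epsilon_0$ be the least of the resulting constants.

Fix a region $\{p\in U',\ r_-<s<r_+\}$ on which these conclusions and (4.5) hold, $s\|dh\|\le1$, and the second part of (R3) holds for all the differences $c_j-c_i$. By Lemma 8 we may assume that $\int(m+v_h)\le C_0$ on all its arcs. By (R1) we may assume that each inequality
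$$\|dh(\nabla c_i)\|\le\epsilon_0(c_j-c_i)/s^2\tag{5.1}$$
holds everywhere or nowhere in it. By Lemma 9, $\rho<r_+$ eventually.

Suppose that $\rho/r$ does not tend to infinity. Multiply $r$ by a constant and take its maximum with $2r_-$. We obtain a small $r\ge2r_-$ such that every window contains instants with $\rho\le r$. On the other hand, $\rho/r$ is unbounded in every window. By (W2), it traverses any fixed compact interval in $[1,\infty)$ arbitrarily often, in both directions, in every window.

*1. The levels which drive the passages.* Put $\ell=\log(s/r(p))$ and $\beta_j=-d\ell(\nabla c_j)$. Along the curve $\|d\ell\|\le C/s$. When $\rho\ge r$, inequality (4.5) therefore gives, for the nearest level,
$$|\ell'-\beta_j|\le C(m+v_h).\tag{5.2}$$

As functions of $s$, the $\beta_j$ change sign at finitely many definable radii. The ratios of these radii to $r$ have limits. Choose $\kappa_0\ge4$ greater than all the finite limits. Then each $\beta_j$ eventually has constant sign when $s/r$ lies in any fixed interval $[\kappa_0,\kappa]$.

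Take $\epsilon$ small and then $\Lambda$ large. Consider the $k^2+1$ shells
$$\kappa_0\Lambda^{i-1}\le\rho/r\le\kappa_0\Lambda^i,\qquad i\in\overline{1,k^2+1}.$$
Call an instant *significant for $j$* if the preceding estimates hold at it, $c_j$ is the nearest level, and $m+v_h<\epsilon|\beta_j|$. At almost all other instants $|\ell'|\le(C+1/\epsilon)(m+v_h)$.

Since $\int(m+v_h)\le C_0$, for large $\Lambda$ every outward passage through a shell satisfies
$$\int_{\text{significant instants}}\beta_{j(t)}\,dt\ge1.\tag{5.3}$$
For an inward passage this integral is at most $-1$.

For a given shell, let $J$ be the set of indices which have significant instants in that shell in every window. Eventually no other indices occur. The $\beta_j$ with $j\in J$ take both signs. Let $c$ and $c+a$ be the lowest and highest levels with indices in $J$. Then $a>0$. Comparing $\beta_j$ with a $\beta_{j'}$ of the opposite sign, we get in the shell
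$$|\beta_j|\le|\beta_j-\beta_{j'}|\le Ca/s^2,\qquad j\in J.\tag{5.4}$$

At a significant instant, (4.5) and (5.4) give
$$|\varphi-c_j|\le C\epsilon a,\qquad\|dh(\nabla c_j)\|\le C\epsilon a/s^2,$$
where $C$ does not depend on $\epsilon$ or $\Lambda$. Put $\chi=(\varphi-c)/a$. For small $\epsilon$ we conclude the following.

(a) At all significant instants of the shell, $-1/4\le\chi\le5/4$. Both $\chi\le1/4$ and $\chi\ge3/4$ occur in the shell in every window.

(b) Inequality (5.1) holds for the pair $c,c+a$ at some point, and so throughout the region. Thus, while $\rho\ge r$, the function $\chi$ has a barrier in each of the three intervals above.

Two of the shells have the same pair $c,c+a$. Let $\hat r$ be the outer radius of the smaller one. It is a constant multiple of $r$. Consider the inner tube of radius $\hat r$, and put
$$\hat c(p)=c(p,\hat r(p)),\qquad\hat a(p)=a(p,\hat r(p)).$$
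Apply Lemma 6 in this tube to $\hat c,\hat a$. For $\Gamma$ take the subinterval of $(1/3,2/3)$ already found for $c,a$ in the outer tube. We obtain $h_1$, $\epsilon_1$ and a subinterval $\Gamma''$. By (R1), two cases are possible.

*2. The case $\|dh_1(\nabla\hat c)\|\le\epsilon_1\hat a/\hat r^2$ on an inner region.* Use the coordinates (3.4) with radius $\hat r$. Let $\hat\chi$ be the value of $(\varphi-c)/a$ at the base point $(p,\max\{\|u\|,\hat r\})$. This function of $t$ is locally absolutely continuous. It equals $\chi$ when $\rho\ge\hat r$, and it equals $(\varphi-\hat c)/\hat a$ when $\rho<\hat r$.

Hence $\hat\chi'\le0$ almost everywhere on $\{\hat\chi\in\Gamma''\}$. Eventually, then, $\hat\chi$ cannot rise from $1/4$ to $3/4$. This contradicts (W2) and (a) for the larger shell.

*3. The case $\|dh_1(\nabla\hat c)\|>\epsilon_1\hat a/\hat r^2$ on an inner region.* In any window we can find five successive instants at which alternately $\rho\le r$ and $\rho>\hat r$, beginning with the former. Let $[t_1,t_2]$ be the closure of the component of $\{\rho<\hat r\}$ which contains the third instant.

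Each of $t_1,t_2$ is preceded by an outward passage through the smaller shell and followed by an inward one, with $\rho\ge r$ in between. By (a) and the barriers in $(-2,-1)$ and $(2,3)$, we have $-2\le\chi\le3$ at $t_1$ and $t_2$. Thus $|\varphi-\hat c|\le3\hat a$ at both ends of the inner arc $[t_1,t_2]$.

Include $\hat c$ among the inner levels, and apply Lemma 7 with a map $h_2$ containing $3h_1/\epsilon_1$. Its last assertion shows that (4.9) holds for $\hat c$ on the whole arc. Hence, in the inner coordinates,
$$\epsilon_1\hat a/\hat r^2\le v_{h_1}+C\hat r\|dh_1\|\,(m+v_{h_2}).$$
By Lemma 8 and (R3), the integral $\int_{t_1}^{t_2}\hat a/\hat r^2$ can be made arbitrarily small by the choice of the window.

However, $[t_1,t_2]$ contains an outward passage through the smaller shell. By (5.3) and (5.4), $\int a/\rho^2\ge1/C$ on this passage. There $\hat r/\Lambda\le\rho\le\hat r$, and the points $p$ in (3.3) and (3.4) differ by $O(\hat r)$, which is $o(R_B)$ for all $B$. The segment joining the arguments of $a$ in the two coordinate systems therefore lies in the outer region. Integrating $s\|da\|\le Ca$ along it gives $a/\rho^2\le C'\hat a/\hat r^2$, with $C'$ independent of the window. This is a contradiction. ∎

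We can now finish the proof. By Lemmas 9 and 10, the point $q=(p,\rho)$ eventually lies in any given outer region. By (R1) it is settled. By Lemma 8 and (W1), $w$ has a limit $w_\infty$. Thus $(z+\rho w_\infty,\rho)$ is a model, and (3.1) gives $\delta=o(\rho)$. This is absurd, since $0<\rho=O(\delta)$.

The Proposition, and with it Theorem 1, is proved. ∎

## 6. Minimax and Mathematical Programming Problems

We return to (0.1). By the *total curvature* of a trajectory we mean the total variation of $y'/\|y'\|$ over the instants at which this vector is defined. Corners are thus included.

**THEOREM 2.** *For any $n,N,N_1,D$ there is a number $K$ with the following property. Let the $f_i$ and $g_j$ be polynomials of degree at most $D$, and let $y$ be any trajectory of (0.1), on any interval. Then:*

1. *the interval splits into at most $K$ subintervals, on each of which $R_1(y(t))$ and $Q(y(t))$ are constant, and in the interior of each of which $y$ is analytic;*
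2. *the zeros along $y$ of any polynomial of degree at most $D$ form at most $K$ intervals;*
3. *the total curvature of $y$ is at most $K$.*

*Proof.* Take the coefficients as the parameter $\alpha$. Partition $\Omega$ into analytic cells on which $R_1$ and $Q$ are constant. This can be done semialgebraically in $\alpha$.

If $b$ is tangent to a cell, then $df_i(b)=d\varphi(b)$ for $i\in R_1$, and $dg_j(b)=0$ for $j\in Q$. Hence (0.1) implies (1.1). Since $\varphi$ is locally Lipschitz, $y$ is a descent curve.

Apply Theorem 1 to each cell. We obtain a bounded number of subintervals, on each of which $y$ stays in one cell $S$. There $y'$ is tangent to $S$, so $y$ solves the analytic equation $y'=-\nabla(\varphi|_S)(y)$. This proves 1. Assertion 2 is a direct case of Theorem 1.

Now let $H$ belong to a definable family of functions. Refine the cells so that $H$ is $C^1$ on each and $dH(\nabla(\varphi|_S))$ has constant sign. By Theorem 1,
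$$H(y(t))\text{ has a bounded number of intervals of monotonicity.}\tag{6.1}$$
Taking for $H$ the components of $\nabla(\varphi|_S)/\|\nabla(\varphi|_S)\|$ gives 3. ∎

**THEOREM 3.** *Let $f_i(y,\alpha)$ and $g_j(y,\alpha)$ be real analytic in a neighborhood of a compact set $Y\times\mathcal A$. Assertions 1 and 3 of Theorem 2 hold, with one number $K$, for all $\alpha\in\mathcal A$ and all trajectories of (0.1) lying in $Y$.*

*Proof.* Cover $Y\times\mathcal A$ by finitely many closed cubes contained in the neighborhood. The restrictions of the data to their union are globally subanalytic. This structure is polynomially bounded and admits analytic cell decomposition [3]. The preceding proof therefore applies. ∎

*Remark 4.* Under the hypotheses of Theorem 2 or 3, a trajectory on $[0,\infty)$ has constant active sets from some instant on. Neither independence of the active gradients nor strict complementarity is required. Equality constraints are covered by writing each as two inequalities.

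*Remark 5.* Apply (6.1) to the components of $(y-y_0)/\|y-y_0\|$, with $y_0$ as a further parameter. Under the same hypotheses, the radial projection of a trajectory from any point $y_0$ has uniformly bounded length. For $N=1$ and $N_1=0$ this is a uniform form of the gradient theorem of [8].

*Remark 6.* Infinite differentiability is not sufficient. Let $n=1$, $f_1(y)=-y$ and $f_2(y)=-y-b(y)$, where $b\ge0$ is smooth and vanishes exactly on a Cantor set of positive measure. Then $y(t)=t$ is a trajectory, and $R_1(y(t))$ is discontinuous at every point of that set.

*Remark 7.* Since the proof is by contradiction, it does not show how $K$ grows with $n,N,N_1,D$. It concerns the continuous method only, and makes no assertion about the discrete methods of [1].
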